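# Are P2P Networks Super-Scalable at Every Large Load? The Fluid Limit to All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spatial peer-to-peer model of Baccelli, Mathieu, Norros and Varloot, the mean latency is its fluid value times a factor $M$, which tends to 1 as the load grows. We expand $M$ to all orders and prove that the expansion can be differentiated any number of times. It follows that, above a threshold load, the true mean latency is strictly decreasing and convex, and that its relative decrease is faster than the fluid limit predicts. The results hold for exponential file sizes on a torus, uniformly in its size. The rate function must have finite range, be bounded below near the origin, and be at most a constant times $1/r$. This includes the singular TCP rate.

## I. Introduction

A P2P system is *super-scalable* if its mean download time decreases when the load increases. Baccelli, Mathieu, Norros and Varloot [1] proposed a model for this effect, in which peers serve each other at a distance-dependent rate. They write the stationary mean latency as $W_o=M(N_f)W_f$. Here the fluid latency $W_f$ is proportional to $\lambda^{-1/2}$, where $\lambda$ is the arrival rate, and $N_f$ is the fluid number of neighbors of a peer. Their main results are that $M\ge1$ and that $M\to1$ as $N_f\to\infty$, with an exponential limiting latency [1, Theorems 1 and 2].

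These results do not say whether a small increase of the load lowers $W_o$, because a limit does not control a slope. The conclusion of [1] asserts that $M$ decreases in the TCP case. This agrees with the simulations there, but no proof is given.

### A. Contributions

All results concern the torus model of Section III, under assumption (H) on the rate function.

**The fluid limit to all orders.** Theorem 1 gives a finite recursion for each correction to $M=1$, and bounds the remainder together with all its derivatives.

**Super-scalability of the real system.** Theorem 2 shows that $M$ and $W_o$ are strictly decreasing and convex at all sufficiently large loads. For TCP, it gives the leading term of every derivative of $M$.

**Relaxation on the fluid time scale.** Theorem 3 shows that, at large loads, the effect of one extra peer decays exponentially at a rate of at least $c/W_f$. The constant $c$ depends neither on the load nor on the size of the domain.

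**A signed representation.** The proofs rest on an exact description of the joint effect of several extra peers by particles that move, merge and change a sign (Section V).

### B. Related Work

**The spatial P2P model.** The report [2] proves the repulsion inequality behind $M\ge1$. It also sketches a proof of $M\to1$ for bounded rates and derives a heuristic for $M$. The paper [3] constructs the unique stationary regime in $\mathbb R^d$ for bounded, nonincreasing, integrable rates, and derives the balance equations of its moment measures. Our recursion is a centered form of these equations. The coupling in [3] follows the effect of extra peers through branching families of "zombies" and "antizombies". Our ghosts play the same role without branching.

**Corrections to mean-field limits.** Expansions of spatial moment equations are used in ecology [4], and centered correlation functions go back to the $v$-functions of [5]. Rigorous higher-order corrections are known for population processes with finitely many types [6] and for Brownian particles with smooth interactions [7]. As in [6], we compare generators. The additional issues here are the singular rate, the uniformity in the volume and the derivatives in the load.

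**Discrete gradients.** Obtaining contraction from the evolution of discrete gradients is the intertwining method, developed for birth and death chains on the integers in [8], [9].

## II. A Toy Example

Suppose that all pairs of peers exchange data at the same rate. The population is then a birth and death chain, which is solved in [2] with modified Bessel functions:
$$M(N)=\frac{I_0(2N)}{I_1(2N)}=1+\frac1{4N}+\frac3{32N^2}+\cdots\tag{1}$$
Monotonicity for large $N$ can be read from the closed form. It cannot be read from the expansion alone: adding $e^{-N}\sin(e^{2N})$ changes no coefficient, yet it destroys the monotonicity of both $M$ and $M/N$. The spatial model has no known closed form, so we need both an expansion and a bound on oscillations.

## III. The Network Limited Model

**Spatial domain.** Peers live on a square two-dimensional torus $D$ of side $L\ge3R$, where $R$ is the peering range.

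**Arrivals and data size.** Peers arrive as a Poisson process of space-time intensity $\lambda$. File sizes are independent and exponential with mean $F$. A peer leaves when its download ends.

**Data rate.** Peers at distance $r$ serve each other at rate $f(r)\ge0$, and rates add up. We assume that, for some positive $c_0$, $C_0$ and $r_0\le R$,
$$f(r)=0\ \ (r>R),\qquad f(r)\le C_0/r,\qquad f(r)\ge c_0\ \ (r\le r_0).\tag{H}$$
Every finite-range example in [1, Table II] satisfies (H). The *TCP case* is $f(r)\propto r^{-1}1_{r\le R}$.

**Fluid quantities.** With $\gamma=\int_Df(|x|)dx$, set
$$W_f=\sqrt{F/(\lambda\gamma)},\qquad N=N_f=\pi R^2\lambda W_f,\qquad M(N)=W_o/W_f.$$
Only $\lambda$ varies, so $N\propto\sqrt\lambda$.

**Units.** We take $R$ and $W_f$ as units of length and time, and normalize $f$ so that $\int f=1$. Put $n=N/\pi$ and $\kappa=f/n$. We assume $n\ge1$. The configuration $\Phi_t$ has semigroup $P_t$ and generator
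$$\mathcal Lg(\Phi)=n\int_D\Delta_xg(\Phi)\,dx-\sum_{x\ne z\in\Phi}\kappa(x-z)\Delta_zg(\Phi-z),$$
where $\Delta_xg(\Phi)=g(\Phi+x)-g(\Phi)$. Sums over pairs are over ordered pairs. Peers are labeled, so they may share a location, and we set $f(0)=c_0$.

The process has a stationary law [1, Proposition 1], whose expectation we denote by $\mathbb E_o$. All moments of the population are finite, because the total death rate grows quadratically. By Little's law, $M=\mathbb E_o|\Phi|/(n|D|)$.

**Notation.** We write $\nu(\Phi)=|\Phi|$, $\Delta_Y=\prod_{y\in Y}\Delta_y$ and $\mathrm{Lip}(g)=\sup_{y,\Phi}|\Delta_yg(\Phi)|$. The rate of a peer $z\in\Phi$ is $S_z(\Phi)=\sum_{x\in\Phi-z}\kappa(x-z)$. Positive constants $c,C$ may depend on $f$ and on fixed indices and exponents, but never on $n$ or $L$.

**Poisson calculus.** For a Poisson process $\Pi$ with finite intensity measure $\mu$, we use two formulas from [10, Chapters 4 and 19].

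- Mecke's formula: $\mathbb E\sum_{x\in\Pi}u(x,\Pi-x)=\int\mathbb Eu(x,\Pi)\,\mu(dx)$.
- The perturbation formula: if $G$ is bounded and $\mu=\mu_a$ has a positive density depending smoothly on $a$, then $\partial_a\mathbb EG(\Pi)=\int\mathbb E\Delta_xG(\Pi)\,\partial_a\mu_a(dx)$. We only need the case $\mu_a=a\mu'+a^2\mu''$.

## IV. Study of the Model

### A. The Correction Terms

For $y\in D^k$, put $\kappa_{ij}=\kappa(y_i-y_j)$ and $V_k=\sum_{i\ne j}\kappa_{ij}$. Let $K_i$ be convolution with $f$ in the variable $y_i$. Let $y^j$ and $y^{ij}$ denote $y$ with the indicated coordinates removed. For a sequence $v=(v_k)_{k\ge0}$ of symmetric functions on $D^k$, define
$$A_k=k+\sum_iK_i+V_k,\qquad U_kv(y)=\sum_i\int f(y_i-z)v_{k+1}(y,z)\,dz,$$
$$B_kv(y)=\sum_{i\ne j}\kappa_{ij}\big[2v_{k-1}(y^j)+v_{k-2}(y^{ij})\big].$$

Start from $v^{[0]}=(1,0,0,\dots)$. For $j\ge1$, set $v^{[j]}_k=0$ if $k=0$ or $k>2j$, and solve
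$$A_kv_k^{[j]}=-U_kv^{[j]}-B_kv^{[j-1]},\qquad k=2j,2j-1,\dots,1.\tag{2}$$
Section VI-A shows that these linear equations have unique solutions. By translation invariance, $v_1^{[j]}$ is a constant. We call it $M_j$.

### B. Fluid as an Expansion

**Theorem 1 (Fluid as an expansion).** *Assume (H). There is $N_*$, depending only on $f$, such that $M$ is infinitely differentiable on $[N_*,\infty)$. For all integers $m,\ell\ge0$, all $\varepsilon>0$ and all $N\ge N_*$,*
$$\Big|\frac{d^\ell}{dN^\ell}\Big(M-1-\sum_{j=1}^mM_j\Big)\Big|\le CN^{-m-1-\ell+\varepsilon},\tag{3}$$
*where $C$ depends on $f,m,\ell,\varepsilon$ but not on $L$.*

*If $f$ is also bounded, there are coefficients $a_j=a_j(f,L)$ such that (3) holds with $a_jN^{-j}$ in place of $M_j$ and with $\varepsilon=0$.*

The idea is to use $\sum_jv^{[j]}$ as an approximate steady state. Its error involves the joint effect of several extra peers, which Section V shows to be small and short-lived. The proof is in Section VI.

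### C. Fluid as a Bound on the Slope

**Theorem 2 (Strict super-scalability).** *Assume (H). For each $\ell\ge0$, above a threshold that depends only on $f$ and $\ell$,*
$$(-1)^\ell(M-1)^{(\ell)}(N)\ge cN^{-\ell-1}.$$
*In particular, for $N$ above a threshold that depends only on $f$, the latency $W_o$ is strictly decreasing and strictly convex in $\lambda$, and $d\ln W_o/d\ln\lambda<-1/2$.*

*In the TCP case, as $N\to\infty$ and uniformly in $L$,*
$$(-1)^\ell(M-1)^{(\ell)}(N)=\frac{\ell!\,(\ln N+O(1))}{4N^{\ell+1}},\qquad\frac{d\ln W_o}{d\ln\lambda}=-\frac12-\frac{\ln N}{8N}+O\Big(\frac1N\Big).\tag{4}$$

The proof is in Section VII.

### D. Relaxation

**Theorem 3 (Uniform relaxation).** *Assume (H). There are $n_0,c,C$, depending only on $f$, such that for $n\ge n_0$, $t\ge0$ and measurable $g$ with $\mathrm{Lip}(g)<\infty$,*
$$\mathrm{Lip}(P_tg)\le Ce^{-ct}\,\mathrm{Lip}(g).$$

The initial configuration may be arbitrarily dense or sparse. The proof is in Section V-B.

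*Remark 1.* The exponential limit in [1, Theorem 2] follows from $M\to1$ by balance relations of the kind used in [2], [3]. Stationarity of $|\Phi|$ gives $\mathbb E_o\sum_xS_x=n|D|$. Stationarity of $\sum_{x\ne z}\min(\kappa(x-z),s)$ gives, as $s\uparrow\infty$, $\mathbb E_o\sum_xS_x^2=\mathbb E_o|\Phi|$. By Campbell's formula, a typical peer with latency $T$ and rate $S$ therefore has $\mathbb E\int_0^T(S-1)^2dt=2(M-1)$. Its normalized file size $\int_0^TS\,dt$ is a unit exponential. By Cauchy–Schwarz, it is within $\sqrt{2M(M-1)}$ of $T$ in $L^1$.

### E. Validation

The algebra of (2) can be tested on the toy example, where $f\equiv1$, $|D|=1$ and $n=N$. The first round gives $v_2^{[1]}=-1/(2n+1)$ and $M_1=1/(4n+2)$. The second gives
$$n^2\big(v_4^{[2]},v_3^{[2]},v_2^{[2]},M_2\big)\to\big(\tfrac34,\tfrac38,-\tfrac7{16},\tfrac7{32}\big).$$
Thus $M_1+M_2=\frac1{4n}+\frac3{32n^2}+O(n^{-3})$, in agreement with (1).

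## V. Adding Ghosts to the Model

### A. Ghost Dynamics

Consider a finite nonempty set $Y$ of *ghosts* and a set $\Phi$ of real peers. Real peers arrive and serve each other as before. Ghosts neither give nor receive service. There are two further transitions.

- *Swap.* For $y\in Y$ and $z\in\Phi$, at rate $\kappa(y-z)$, the peer $y$ becomes real and $z$ becomes a ghost. We say that the ghost moves to $z$.
- *Merge.* For each ordered pair $(y,y')$ of distinct ghosts, $y$ is deleted at rate $\kappa(y-y')$.

Let $J_t$ be the number of swaps and merges up to time $t$.

**Proposition 1.** *If $\mathrm{Lip}(g)<\infty$, then*
$$\Delta_YP_tg(\Phi)=\mathbb E_{Y,\Phi}\big[(-1)^{J_t}\Delta_{Y_t}g(\Phi_t)\big].\tag{5}$$
*The identity also holds conditionally on the arrivals.*

*Proof.* We claim that
$$\begin{aligned}\Delta_Y\mathcal Lg(\Phi)=\mathcal L\Delta_Yg(\Phi)&-\sum_{y\in Y,\,z\in\Phi}\kappa(y-z)\big[\Delta_Yg(\Phi)+\Delta_{Y-y+z}g(\Phi+y-z)\big]\\&-\sum_{y\ne y'\in Y}\kappa(y-y')\big[\Delta_Yg(\Phi)+\Delta_{Y-y}g(\Phi)\big].\end{aligned}\tag{6}$$
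Arrivals commute with $\Delta_Y$. So does each term of $\mathcal L$ in which one peer of $\Phi$ removes another. Applying $\Delta_Y$ to the remaining terms gives their rate times:

- $-\Delta_Yg(\Phi)$, when $z\in\Phi$ removes $y\in Y$;
- $-\Delta_{Y-y}\Delta_zg(\Phi+y-z)$, when $y\in Y$ removes $z\in\Phi$;
- $-\Delta_{Y-y}g(\Phi+y)=-\Delta_Yg(\Phi)-\Delta_{Y-y}g(\Phi)$, when $y\in Y$ removes $y'\in Y$.

This proves (6). Its right side is the generator of the ghost dynamics, with a sign change at each swap or merge, applied to $(Y,\Phi)\mapsto\Delta_Yg(\Phi)$.

Given the arrivals in $[0,t]$, the state space is finite. Between arrivals, (6) without its arrival terms is an intertwining of finite matrices, which passes to their exponentials. Inserting an arrival commutes with the differences. This gives the conditional identity, and averaging gives (5). ∎

For $g=\nu$, only first differences are nonzero, so
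$$\Delta_YP_t\nu(\Phi)=\mathbb E\big[(-1)^{J_t};\,|Y_t|=1\big].\tag{7}$$
Extra peers may also be inserted at different times. Applying (5) on each successive interval shows that (7) remains true, with each ghost inserted at the corresponding time.

### B. Cancellation of Signs: Proof of Theorem 3

Take one ghost $y_t$ and put $\Psi_t=\Phi_t+y_t$. A swap does not change $\Psi$. The operators
$$T_tu(y,\Psi)=\mathbb E\big[(-1)^{J_t}u(y_t,\Psi_t)\big]$$
form a semigroup of contractions for the supremum norm. By (5), it suffices to prove $\|T_4\|\le1-c$.

**Step 1: the density near the ghost comes down.** Tile $D$ by equal squares $Q$ of side between $r_0/4$ and $r_0/2$. For $\eta\in(0,1]$, set
$$x_Q=1+\Psi(Q)/n,\qquad Z_p=\sum_Qe^{-\eta\,d(y,Q)}x_Q^p.$$
Then $Z_0\le C\eta^{-2}$, and Hölder's inequality gives $Z_2\le Z_0^{1/3}Z_3^{2/3}$.

Arrivals contribute at most $3x_Q$ to the drift of $x_Q^2$. If $\Psi(Q)=i$, deaths in $Q$ occur at rate at least $c_0(i^2-3i)/n$, and each lowers $x_Q^2$ by at least $x_Q/n$. Hence arrivals and deaths contribute at most $CZ_0-c_0Z_3/2$ to the drift of $Z_2$.

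A swap to $z$ multiplies $Z_2$ by at most $1+2\eta|z-y|$. By (H),
$$\kappa(y-z)\,|y-z|\le C_0/n.\tag{8}$$
So swaps contribute at most
$$C\eta Z_2\,\Psi(B(y,1))/n\le C\eta Z_2Z_3^{1/3}\le C\eta^{1/3}Z_3.$$

Fix $\eta$ small. The drift of $Z_2$ is then at most $C-cZ_2^{3/2}$. Jensen's inequality and comparison with $z'=C-cz^{3/2}$ give $\mathbb EZ_2\le C$ at time 1, from any initial state. Thus, for some constant $C_1$, with probability at least $1/2$ the state at time 1 satisfies
$$\Psi(B(y,2))\le C_1n.\tag{9}$$

**Step 2: many slow peers appear near the ghost.** Start from a state $(y,\Psi)$ satisfying (9). Let $\Pi$ consist of $\Psi$ and the arrivals during $[0,1]$. Put $B=B(y,r_0/4)$ and take $\tau\le1/2$.

By (8), the mean distance covered by the ghost until it leaves $B$, or until time $2\tau$, is at most $C\tau$. So it leaves $B$ before time $2\tau$ with probability at most $C\tau$.

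The number of arrivals in $B$ during $[0,\tau]$ is Poisson with mean $m_0=n\tau|B|$. By Mecke's formula and $\int\kappa=1/n$, the expected sum of $S_z(\Pi)$ over these arrivals is at most $C_2m_0$, where $C_2=1+C_1/|B|$.

Call such an arrival *bad* if $S_z(\Pi)>100C_2$ or if it leaves before time $2\tau$. Given the arrivals, it leaves with probability at most $2\tau S_z(\Pi)$. The mean number of bad arrivals is therefore at most $m_0(1/100+2\tau C_2)$.

Fix $\tau$ small, then $n_0$ large. By the Markov and Chebyshev inequalities, with probability at least $1/2$ the ghost stays in $B$, there are at least $3m_0/4$ such arrivals, and at most $m_0/4$ of them are bad.

Put $m_1=\lceil m_0/4\rceil$, which is of order $n$. Call a state $(y,\Psi)$ *good* if there is a set $\Theta\subset\Psi-y$ such that
$$|\Theta|=m_1,\qquad\mathrm{diam}(\Theta+y)\le r_0,\qquad S_z(\Psi)\le100C_2\ \text{ for all }z\in\Theta.$$
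We have shown that, with probability at least $1/2$, the state is good throughout $[\tau,2\tau]$.

**Step 3: zero swaps cancel one swap.** We claim that, for such a set $\Theta$ and $|u|\le1$,
$$\Big|\frac1{m_1}\sum_{z\in\Theta}T_1u(z,\Psi)\Big|\le1-c.\tag{10}$$

Give each pair of present or future peers three independent Poisson clocks of rate $\kappa$: one removal clock in each direction and one swap clock. A removal clock acts when both peers are present and real. The swap clock acts when both are present and one is the ghost. This constructs all starting points together. Let $X_z=(-1)^{J_1}u(y_1,\Psi_1)$ for the ghost started at $z$.

For distinct $w,z\in\Theta$ and $i\in\{0,1\}$, let $E^i_{wz}$ be the following event on $[0,1]$: the swap clock of $\{w,z\}$ rings exactly $i$ times, and no other clock involving $w$ or $z$ rings. On either event, $\Psi_1$ consists of $w$, $z$ and the outcome of the dynamics run without them. The probabilities of one ring and of no ring have ratio $\kappa(w-z)$. Therefore
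$$\mathbb E[X_w;E^1_{wz}]=-\kappa(w-z)\,\mathbb E[X_z;E^0_{wz}].\tag{11}$$

Put $\alpha=\min(1/m_1,c_0/n)$ and
$$\omega_z=\sum_{w\in\Theta-z}\Big(\alpha1_{E^0_{wz}}+\frac{\alpha}{\kappa(w-z)}1_{E^1_{wz}}\Big).$$
For fixed $z$, the events $E^1_{wz}$ are disjoint from each other and from every $E^0_{w'z}$. Hence $0\le\omega_z\le1$. By (11), $\sum_z\mathbb E[\omega_zX_z]=0$, so
$$\Big|\sum_z\mathbb EX_z\Big|\le\sum_z\mathbb E(1-\omega_z).$$
Arrivals during $[0,1]$ add 1 to the mean of each of $S_w$ and $S_z$. Jensen's inequality thus gives $\mathbb P(E^0_{wz})\ge e^{-6(100C_2+1)}$. Since $\alpha(m_1-1)\ge c$, (10) follows.

**Step 4: conclusion.** In each good state, choose $\Theta$ measurably. Mark a part $c_0/n$ of the swap rate toward each $z\in\Theta$. In good states, marked swaps occur at rate $c_0m_1/n\in[c,C]$, and they land uniformly on $\Theta$.

Start from (9). By Step 2, the mean number of marked swaps in $[0,2]$ is at least $c$. Given that one occurs, their mean number is at most $C$. So one occurs with probability at least $c$.

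Apply the strong Markov property at the first marked time $\sigma\le2$, and apply (10) to $T_{2-\sigma}u$. This gives $|T_3u|\le1-c$ on states satisfying (9). Step 1 now gives $\|T_4\|\le1-c/2$. ∎

### C. Locality

From now on $n\ge n_0$, and the real peers initially form a Poisson process of intensity $n$. Let $\Pi$ consist of these peers and the arrivals up to time $t$. Their locations form a Poisson process of intensity $n(1+t)$.

**Lemma 1.** *Insert ghosts at $y_1,\dots,y_k$ at times $0=s_1\le\dots\le s_k\le t$, and let $\rho=\mathrm{diam}\{y_i\}$.*

*(a) If $r\ge C(1+t)^2$, ghost $i$ leaves $B(y_i,r)$ by time $t$ with probability at most $Ce^{-c\sqrt r}$.*

*(b) The $k$-th difference of $\mathbb E|\Phi_t|$ with respect to these insertions has absolute value at most $Ce^{-c(t+\sqrt\rho)}$.*

*Proof.* (a) Put $h=nr/(4C_0(1+t))$. This exceeds a large multiple of $n(1+t)+k$, and $h\ge c\sqrt r$. By Poisson tail bounds, outside an event of probability $Cr^2e^{-ch}$, each unit ball centered in $B(y_i,r)$ holds at most $h$ points of $\Pi\cup\{y_j\}$.

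Condition on such a $\Pi$, including its arrival times. Let $\xi$ be the distance of ghost $i$ from $y_i$, frozen at its exit or deletion. By (8), the drift of $e^\xi$ is at most $(2C_0h/n)e^\xi$. The exit probability is thus at most $e^{-r+2C_0ht/n}\le e^{-r/2}$.

(b) Expand the differences in $y_2,\dots,y_k$ into $2^{k-1}$ terms. Inserting a fixed peer does not increase $\mathrm{Lip}$. Theorem 3, applied on each time interval, bounds the remaining difference in $y_1$ by $Ce^{-ct}$. This suffices when $\rho\le C(1+t)^2$.

Otherwise, note that ghosts merge only within distance 1. If all of them merge, one must have moved by at least $(\rho/k-1)/2$. By (7) and (a), the difference is at most $Ce^{-c\sqrt\rho}$. Take the geometric mean of the two bounds. ∎

### D. The Cost of Merging

For bounded $f$, merges occur at rate $O(1/n)$. For singular $f$, we must also show that ghosts rarely come close to each other.

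Fix $\theta\in(0,1/8)$, and put
$$b=n^\theta,\qquad r_-=b^4/n,\qquad r_+=b^{-4},\qquad p(r)=\min\{1,\max(r_-/r,\ r_-/r_+)\}.$$
Let $\Gamma(Y)$ be the maximum, over spanning trees of $Y$, of the product of $p(|y-y'|)$ over the edges. Then $\Gamma=1$ on singletons, and $\Gamma\ge n^{-k}$ on sets of at most $k$ points.

For $1\le|Y'|<k$ and $d=d(z,Y')$, we have
$$p(d)\Gamma(Y')\le\Gamma(Y'+z)\le2^kp(d)\Gamma(Y').\tag{12}$$
For the left inequality, attach $z$ to its nearest point $y^*$. For the right one, take an optimal tree on $Y'+z$ and delete the edge at $z$ that leads toward $y^*$. That edge has weight at most $p(d)$. Reattach the other edges at $z$ to $y^*$. Their lengths at most double, so their weights at most halve.

**Lemma 2.** *For $k$ ghosts started from $Y$ at time 0, $t\le b$, and $n$ large in terms of $f,k,\theta$,*
$$\mathbb P(|Y_t|=1)\le C\,\Gamma(Y).$$

*Proof.* Stop the process when a ghost gets farther than $b^3$ from its starting point. By Lemma 1(a), this occurs with probability $O(n^{-k})$.

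Tile $D$ by squares of side between $n^{-1/2}/2$ and $n^{-1/2}$. Each holds on average at most $2b$ points of $\Pi$. Outside an event of probability $Cnb^6e^{-b}=O(n^{-k})$, every square within distance $b^3+2$ of $Y$ holds at most $b^2$ points of $\Pi\cup Y$. Condition on such a $\Pi$, including its arrival times. Before the stopping time, a ball of radius $r\le1$ around a ghost holds at most
$$Cb^2(1+nr^2)\tag{13}$$
peers. We show that the drift of $\Gamma$ is at most $Cb^{-2}\Gamma$.

Let $y$ be one of at least two current ghosts, and let $Y'$ be the others. Put $d=d(y,Y')$ and $\bar d=\max(d,r_-)$. Note that $p(d)\ge r_-/\bar d$.

*Merges.* By (12), deleting $y$ multiplies $\Gamma$ by at most $1/p(d)$. There is no increase if $d\le r_-$. Otherwise the rate is at most $C/(nd)$, so the relative drift is at most $C/(nr_-)=Cb^{-4}$.

*Short swaps: $|z-y|\le\bar d/2$.* If $d>2r_+$, the weights of all edges at the moving ghost remain minimal, and $\Gamma$ is unchanged. Otherwise each such weight is multiplied by at most $(1-|z-y|/\bar d)^{-1}$. Thus $\Gamma$ is multiplied by at most $1+C|z-y|/\bar d$. By (8) and (13), the relative drift is at most
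$$\frac{Cb^2(1+n\bar d^2)}{n\bar d}\le Cb^2\Big(\frac1{nr_-}+r_+\Big)\le Cb^{-2}.$$

*Long swaps: $|z-y|>\bar d/2$.* These can increase $\Gamma$ only if the point $w\in Y'$ nearest to $z$ satisfies $|z-w|<r_+$. By (12), $\Gamma$ is then multiplied by at most $Cp(|z-w|)/p(d)$. Moreover $\kappa(y-z)/p(d)\le C/(nr_-)$. Summing (13) over dyadic annuli gives
$$\sum_{z\in B(w,r_+)}p(|z-w|)\le Cb^2(1+nr_-r_+).$$
The relative drift is again at most $Cb^2(1/(nr_-)+r_+)\le Cb^{-2}$.

By Gronwall's lemma, the stopped process has $\mathbb E\Gamma(Y_t)\le e^{C/b}\Gamma(Y)$. Since $\Gamma=1$ when one ghost remains, the lemma follows. The exceptional probabilities are absorbed because $\Gamma(Y)\ge n^{-k}$. ∎

## VI. Proof of the Expansion

Keep $\theta$ as above, and define $q>2$ by $2/q=1-\theta$. Its conjugate exponent $q'$ is less than 2, so $f\in L^{q'}$. For a function on $D^k$, let $\|u\|$ be the supremum of its $L^q$ norms over all unit cubes. When convenient, we regard $M$ and $M_j$ as functions of $n$.

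### A. Solving the Recursion

**Lemma 3.** *Let $k\ge1$. If $s/(k+V_k)\in L^q$, the equation $A_ku=s$ has a unique solution in $L^2$, and $\|u\|\le C\|s/(k+V_k)\|$.*

*Proof.* For every frequency $\xi\in\mathbb R^2$,
$$1+\hat f(\xi)\ge c_0\int_{|x|\le r_0}(1+\cos\xi\cdot x)\,dx\ge\delta>0.\tag{14}$$
Indeed, the middle term is continuous and positive, and it has a positive limit at infinity. Hence $A_k$, with the domain of $V_k$, is self-adjoint on $L^2$ and is at least $\delta$. If $u\in L^2$ and $A_ku=0$ almost everywhere, then $V_ku\in L^2$, so $u=0$.

The Dyson series in $\sum_iK_i$, together with $V_k\ge0$, gives
$$|e^{-tA_k}u(y)|\le\mathbb E|u(y+\zeta_t)|,\tag{15}$$
where $\zeta$ is a random walk with jump rate $k$ and steps of length at most 1. So $e^{-tA_k}$ is a contraction of $L^\infty$. By Riesz–Thorin, its norm on $L^q$ is at most $e^{-2\delta t/q}$.

Fix a unit cube, and split $u$ according to whether the distance to this cube exceeds $3k(1+t)$. The near part contributes at most $C(1+t)^{2k/q}e^{-2\delta t/q}\|u\|$ to the $L^q$ norm on the cube. By (15), Minkowski's inequality and a Poisson tail bound, the far part contributes at most $e^{-t}\|u\|$. Integrating in $t$ gives $\|A_k^{-1}u\|\le C\|u\|$.

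Finally, with $s_0=s/(k+V_k)$, the solution is $u=s_0-A_k^{-1}\sum_iK_is_0$. ∎

Hölder's inequality gives $\|U_kv\|\le C\|v_{k+1}\|$. Since $\|\min(1,\kappa)\|_{L^q}\le Cn^{-2/q}$, we also have
$$\|B_kv/(k+V_k)\|\le Cn^{-1+\theta}\big(\|v_{k-1}\|+\|v_{k-2}\|\big).$$
By induction, (2) is uniquely solvable, its solutions do not depend on $q$, and
$$\|v_k^{[j]}\|\le Cn^{-j(1-\theta)}.\tag{16}$$

Now replace $1/n$ by $(1+z)/n$, with $z$ complex. This changes $A_k$ into $A_k+zV_k$ and $B_k$ into $(1+z)B_k$. By Lemma 3, $A_k^{-1}V_k$ has norm at most $C$. A Neumann series shows that $v^{[j]}_k$ is analytic and satisfies (16) for $|z|\le c$. Cauchy's estimates give
$$|\partial_n^\ell M_j|\le Cn^{-j(1-\theta)-\ell}.\tag{17}$$

If $f$ is bounded, the same argument applies around $1/n=0$, since Lemma 3 also holds with $V_k=0$. In that case $M_j$ is a bounded analytic function of $1/n$ near 0, uniformly in $L$, and it vanishes to order at least $j$.

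### B. The Remainder

Let $\Phi$ be Poisson with intensity $n$. For a function $g$ with $\mathrm{Lip}(g)<\infty$, put $g_k(y)=\mathbb E\Delta_yg(\Phi)$ for $y\in D^k$. Take expectations in (6), and use Mecke's formula and $G(\Phi+z)=G(\Phi)+\Delta_zG(\Phi)$. This gives
$$\begin{aligned}\mathbb E\Delta_y\mathcal Lg={}&-A_kg_k(y)-\sum_{i\ne j}\kappa_{ij}g_{k-1}(y^j)-2\sum_i\int f(y_i-z)g_{k+1}(y,z)\,dz\\&-n\iint f(x-z)g_{k+2}(y,x,z)\,dx\,dz.\end{aligned}\tag{18}$$
The last term is $\mathbb E\mathcal L\Delta_yg$, in which the first differences cancel because $\int f=1$. Each of the two swap terms of (6) produces one copy of the $g_{k+1}$ term.

Set $v=\sum_{j=0}^mv^{[j]}$, and define the approximate steady state
$$\Lambda(g)=\sum_{k=0}^{2m}\frac{n^k}{k!}\int_{D^k}v_kg_k.$$
Multiply (18) by $n^kv_k/k!$, integrate, and sum over $k$. By symmetry, the coefficient of $g_k$ is $-(n^k/k!)(A_kv_k+U_kv+B_kv)$. Here the second term of (18) produces $U_k$, and the last two produce $B_k$. By (2), the bracket equals $B_kv^{[m]}$. Hence
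$$\Lambda(\mathcal Lg)=-\sum_{k=2}^{2m+2}\frac{n^k}{k!}\int(B_kv^{[m]})\,g_k.$$
All these integrals converge absolutely, since $g_k$ is bounded, $v_k\in L^q$ and $f\in L^{q'}$.

Take $g=P_t\nu$ and integrate the backward equation in $t$. At time 0, $\Lambda(\nu)=n|D|(1+\sum_{j\le m}M_j)$. By Theorem 3, $\Lambda(P_t\nu)\to\mathbb E_o|\Phi|$ as $t\to\infty$. With $h_k(y)=\int_0^\infty\mathbb E\Delta_yP_t\nu\,dt$, we obtain the exact identity
$$\mathcal R_m:=M-1-\sum_{j=1}^mM_j=-\frac1{|D|}\sum_{k=2}^{2m+2}\frac{n^{k-1}}{k!}\int(B_kv^{[m]})\,h_k.\tag{19}$$

For large $n$, we claim that
$$|h_k(y)|\le Cb\,\Gamma(y)\,e^{-\sqrt\rho/b},\qquad\rho=\mathrm{diam}(y).\tag{20}$$
If $\rho\le b^2$, use (7) and Lemma 2 for $t\le b$, and Lemma 1(b) for $t>b$. If $\rho>b^2$, use Lemma 1(b) alone. In both cases, factors $e^{-cb}$ are absorbed by $\Gamma\ge n^{-k}$.

By symmetry, the $k$-th term of (19) is bounded by a finite sum of expressions
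$$\frac{Cn^{k-2}}{|D|}\int f(y_1-y_k)\,|u(y')|\,|h_k(y',y_k)|\,dy'\,dy_k,$$
where $y'=(y_1,\dots,y_{k-1})$ and $\|u\|\le Cb^mn^{-m}$ by (16).

On any ball of radius 2, the function $p(|\cdot|)$ has $L^q$ norm at most $C(r_-^{2/q}+r_-/r_+)\le Cb^8/n$. We insert (20) and integrate in three stages.

1. By (12) and Hölder's inequality, $\int f(y_1-y_k)\Gamma(y)\,dy_k\le C(b^8/n)\Gamma(y')$.
2. Bound $\Gamma(y')$ by the sum over trees, and integrate one leaf at a time. This gives $\|\Gamma\|\le C(b^8/n)^{k-2}$ on $D^{k-1}$. Since $q'<q$, the integral of $|u|\Gamma$ on a unit cube is at most $C\|u\|(b^8/n)^{k-2}$.
3. Summing the exponential factor of (20) over a covering of $D^{k-1}$ by unit cubes gives at most $C|D|b^{4(k-2)}$.

The $k$-th term is therefore at most $Cb^{12k+m}n^{-m-1}$. Since $\theta$ is arbitrarily small, for every $\varepsilon>0$ and all large $n$,
$$|\mathcal R_m|\le Cn^{-m-1+\varepsilon}.\tag{21}$$

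### C. Derivatives

We first obtain a crude bound. Fix $n\ge2n_0$, and let $a\in[1/2,2]$. Speeding up the system with parameter $an$ by the factor $a$ gives pair rate $f/n$ and arrival rate $a^2n$. The case $m=0$ of (19) becomes
$$M(an)=1-a\int_0^\infty\!\!\int f(z)\,\mathbb EG_{t,z}(\Pi_a)\,dz\,dt.$$
Here $\Pi_a$ is a Poisson process on $D\times[0,t]$ with intensity $n\,dy\,(a\delta_0(ds)+a^2ds)$, which lists the initial peers and the arrivals. The function $G_{t,z}$ is the second difference of $\mathbb E[\,|\Phi_t|\mid\Pi_a]$ with respect to peers inserted at $0$ and $z$ at time 0. It does not depend on $a$, and $|G_{t,z}|\le1$ by Proposition 1.

By the perturbation formula, $\partial_a^\ell\mathbb EG_{t,z}$ is a finite sum of integrals of at most $\ell$ further differences. Each insertion is integrated against a measure bounded by $Cn\,dy\,(\delta_0(ds)+ds)$. Lemma 1(b) bounds the sum by $Cn^\ell(1+t)^\ell e^{-ct}$. We may therefore differentiate under the integral. So $M$ is smooth, and
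$$|\partial_a^\ell M(an)|\le Cn^\ell.\tag{22}$$

The expansion to all orders now sharpens this bound. Put $\varphi(a)=\mathcal R_{m'}(an)$. By (17) and (22), $\|\varphi^{(2\ell)}\|_\infty\le Cn^{2\ell}$. By (21), $\|\varphi\|_\infty\le Cn^{-m'}$. The Landau–Kolmogorov inequality on $[1/2,2]$ gives
$$\|\varphi^{(\ell)}\|_\infty\le C\big(\|\varphi\|_\infty+\|\varphi\|_\infty^{1/2}\|\varphi^{(2\ell)}\|_\infty^{1/2}\big)\le Cn^{\ell-m'/2}.$$

Choose $m'=2(\ell+m+1)$. Then $|\partial_n^\ell\mathcal R_{m'}|\le Cn^{-m-1-\ell}$. Since $\mathcal R_m=\mathcal R_{m'}+\sum_{m<j\le m'}M_j$, (17) gives (3) for large $n$. On any bounded range of $n\ge2n_0$, (3) follows directly from (17) and (22). So we may take $N_*=2\pi n_0$.

For bounded $f$, apply (3) with $m+1$ terms and $\varepsilon=1/2$. Then replace each $M_j$ by its Taylor polynomial of degree $m$ in $1/n$, using the analyticity proved in Section VI-A. This completes the proof of Theorem 1. ∎

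## VII. Proof of Strict Super-Scalability

### A. General Rate Functions

Let $K$ be convolution with $f$ on $L^2(D)$, and let $H=1+K$. By (14), $\delta\le H\le2$. Write $v_2^{[1]}(y_1,y_2)=-u(y_1-y_2)$. Then (2) reads
$$(nH+f)u=f,\qquad2M_1=\int fu.\tag{23}$$

Let $\mathcal T$ be multiplication by $f$ followed by $H^{-1}$. It is self-adjoint and nonnegative for the inner product $\langle\cdot,H\cdot\rangle$, and its quadratic form is $w\mapsto\int fw^2$. Let $\mu$ be its spectral measure at the constant function 1. Since $\int f=1$, the measure $\sigma(ds)=s\,\mu(ds)$ is a probability measure. The solution of (23) is $u=1-n(n+\mathcal T)^{-1}1$, so
$$2M_1(n)=\int_0^\infty\frac s{n+s}\,\sigma(ds).\tag{24}$$

We need a lower bound that is uniform in $L$. Apply Cauchy–Schwarz for the form of $nH+f$ to $u$ and $1_{B(0,1)}$. It gives $1\le2M_1(n)(2\pi n+1)$. At $n=1$, this yields $\int s(1+s)^{-1}\sigma(ds)\ge1/8$.

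By (24) and (17), $\sigma([s_0,\infty))\le4M_1(s_0)\le1/16$ for some $s_0$ depending only on $f$. Hence $\int_{[0,s_0)}s\,\sigma(ds)\ge1/16$, and
$$(-1)^\ell\partial_n^\ell M_1=\frac{\ell!}2\int\frac{s\,\sigma(ds)}{(n+s)^{\ell+1}}\ge\frac{\ell!}{32(n+s_0)^{\ell+1}}.$$
By Theorem 1, the $\ell$-th derivative of $M-1-M_1$ is $O(n^{-\ell-3/2})$. This proves the first assertion of Theorem 2.

Since $W_o\propto M(N)/N$ and $N\propto\sqrt\lambda$,
$$\frac{d\ln W_o}{d\ln\lambda}=-\frac12+\frac{NM'(N)}{2M(N)}.\tag{25}$$
This is less than $-1/2$ when $M'<0$. When also $M''>0$, the function $M/N$ is strictly decreasing and strictly convex in $N$. Composition with the increasing concave function $N(\lambda)$ preserves both properties.

### B. The TCP Rate

Here $f(x)=1_{|x|\le1}/(2\pi|x|)$. Put $g=f/(1+\kappa)$ and $w=(1+K+\kappa)^{-1}Kg$. Then $nu=g-w$ and $(1+\kappa)w=Kg-Kw$. Therefore
$$2nM_1=\int fg-\int g\,Kg+\int w\,Kg.$$
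The first integral is explicit:
$$\int fg=\frac1{2\pi}\int_0^1\frac{dr}{r+1/(2\pi n)}=\frac{\ln(1+2N)}{2\pi}.$$

The other two integrals are analytic in the half-plane $\mathrm{Re}\,n>0$. There $|g|\le f$, and (14) gives $\|w\|_2\le\|Kg\|_2/\delta$. By Young's inequality, they are bounded by $\|f\|_{3/2}^3$ and $\|f\|_{4/3}^4/\delta$ respectively. Thus
$$M_1=\frac{\ln(1+2N)}{4N}+\frac{E(N)}N,$$
where $E$ is analytic and bounded in the right half-plane, uniformly in $L$. Cauchy's estimates give $E^{(\ell)}(N)=O(N^{-\ell})$. Theorem 1 with $m=1$ now yields the first formula of (4), and (25) yields the second. ∎

## VIII. Conclusion

On a torus, with exponential file sizes and a rate function satisfying (H), the stationary mean latency obeys the law
$$W_o=\sqrt{\frac F{\lambda\gamma}}\Big(1+M_1+\dots+M_m+O\big(N_f^{-m-1+\varepsilon}\big)\Big)$$
for every $m$, and this law can be differentiated to any order. Once $N_f$ exceeds a threshold that does not depend on the size of the torus, every increase of the load lowers the mean latency.

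We have not computed this threshold, and we do not claim that the series converges. The assertion of [1] that $M$ decreases in the TCP case is proved here for large $N_f$ only. Our argument does not settle small and moderate loads.
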